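\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Efb}{E^{FB}}
\newcommand{\Pav}{P_{\rm av}}
\newcommand{\Pmax}{P_{\max}}

\title{A Closed Form for the Reliability Function of\\
Pure-State Channels with Classical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

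\begin{abstract}
The reliability function is the best exponent with which the error probability can
decay at a given rate. Below the critical rate it is known for very few channels. We
determine it for classical-quantum channels with finitely many inputs and pure output
states, in the presence of noiseless classical feedback. The block length is fixed, the
receiver has a quantum memory, and no entanglement is shared. If the outputs are not
all equal and no two are orthogonal, the reliability function at every rate $R$ is the
maximum of Gallager's expression $E_0(\rho)-\rho R$ over $0\le\rho\le\rho^*$. Here
$\rho^*>1$ is the point at which $E_0$ reaches the error exponent of two codewords. If
two outputs are orthogonal, it is the sphere packing bound at every rate other than
$R_\infty$. No symmetry is assumed. It follows that the feedback reliability function
of these channels is a Turing computable performance function, and that feedback
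doubles the zero-rate exponent of a binary channel with non-orthogonal pure outputs.
\end{abstract}

\noindent\textbf{Keywords:} channel reliability function, feedback, pure-state channel,
sphere packing bound, Turing computability

\noindent\textbf{Mathematics Subject Classification:} 94A24, 81P45, 03D78

\section{Introduction}

Shannon proved in \cite{S48} that messages can be sent over a noisy channel with
vanishing error probability at every rate below capacity. For the best codes this
probability falls exponentially in the block length, and the exponent, as a function of
the rate $R$, is the reliability function. For a discrete memoryless channel (DMC), the
random coding bound \cite{G65} and the sphere packing bound \cite{SGB67} determine it
above a critical rate. The whole curve is not known even for the binary symmetric
channel.

Boche and Deppe asked in \cite{BD21} whether a closed form can exist at all, and they
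used Turing computability as a test that any closed form has to pass. They showed that
neither the reliability function of DMCs nor the sphere packing bound is a Turing
computable performance function. The obstruction lies at the left end of the rate
interval: the zero-error capacity, and the rate $R_\infty$ below which the sphere
packing bound is infinite, jump when the channel varies. They also studied the relation
of $R_\infty$ to feedback. By Shannon's theorem \cite{S56}, feedback turns a positive
zero-error capacity, for which no formula is known, into $R_\infty$, which is given by
a linear program. This leads to the question treated here. Is there a natural class of
channels for which feedback produces a formula for the \emph{entire} reliability
function, and one that passes the test of computability?

For DMCs with feedback the sphere packing bound remains valid. The proof goes back to
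Augustin and was completed by Nakibo\u{g}lu \cite{N19}. The low rates are delicate.
Berlekamp \cite{B64} found that on the binary symmetric channel with feedback, three
messages already have a smaller exponent than two. Zong \cite{Z26} recently
characterized the fixed-length feedback reliability function of every DMC. When the
zero-error capacity vanishes, his characterization is a limit of values of games and
not a closed form.

We consider channels with a classical input and a pure quantum state as output. They
describe, for example, any finite constellation of coherent states on a pure-loss
optical link. Without feedback, Burnashev and Holevo \cite{BH98} proved the random
coding and expurgation bounds and found the zero-rate exponent, and Dalai \cite{D13}
proved the sphere packing bound. As for DMCs, this determines the reliability function
at high rates and at rate zero. Li and Yang \cite{LY25} and Renes \cite{R25} extended
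the high-rate result to mixed states. Zero-error transmission with feedback was studied
by Duan, Severini and Winter \cite{DSW16}, and the quantum erasure channel with
classical feedback by Wilde \cite{W26}. The usual classical use of feedback is to
decode a short list and then resolve it. This does not carry over directly, since
Dalai, Girardi and Lami \cite{DGL26} showed that zero-error list codes for pure-state
channels can fail to reach $R_\infty$. We know of no earlier determination of the
reliability function at all rates, with or without feedback, even for a channel with
two distinct non-orthogonal pure outputs.

In this paper we determine the reliability function with classical feedback. Let
$\psi_x$ be the output vectors, let $E_0$ be their Gallager function, and let
$E_2=-\log\min_{x,x'}|\ip{\psi_x}{\psi_{x'}}|^2$ be the error exponent of two
codewords. If $0<E_2<\infty$, then at every rate
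\begin{equation}\label{eq:intro}
\Efb(W,R)=\max_{0\le\rho\le\rho^*}\bigl(E_0(\rho)-\rho R\bigr),
\qquad\text{where }E_0(\rho^*)=E_2 .
\end{equation}
This is the random coding bound with the interval $[0,1]$ enlarged to $[0,\rho^*]$. In
particular, any subexponential number of messages can be sent with the exponent of two
messages, so Berlekamp's loss does not occur. The proof also covers $E_2=\infty$, where
it gives the sphere packing bound for $R\ne R_\infty$.

The code rests on the following observation. If the receiver's possible states are
nearly orthogonal, he can make a measurement whose outcome divides the messages into
two classes, such that the states within each class are \emph{exactly} orthogonal. Only
one bit then remains to be sent. The converse has two parts. We first show that a code
of positive rate must have a large error probability at some intermediate time. We then
show that, up to a subexponential factor, each further channel use can multiply the
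error probability by no less than $e^{-E_2}$, however many messages there are.

The paper is organized as follows. Section~\ref{sec:def} contains the model, the main
theorem and the known results that we use. In Section~\ref{sec:direct} we construct the
codes. In Section~\ref{sec:list} we follow a relaxed list error through a feedback
code. In Section~\ref{sec:converse} we bound the speed at which the error probability
can fall and complete the proof. Section~\ref{sec:comp} treats computability, and
Section~\ref{sec:concl} states what remains open.

\section{Definitions and Basic Results}\label{sec:def}

Logarithms are natural and all Hilbert spaces have finite dimension. Inner products are
linear in the second argument. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$
for the operator, Frobenius and trace norms, $\circ$ for the entrywise product, and
$\diag G$ for the diagonal part of a matrix $G$.

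\subsection{Pure-State Channels and Feedback Codes}

\begin{Definition}
A \emph{pure-state channel} $W$ with finite input alphabet $\X$ assigns a unit vector
$\psi_x\in\CC^d$ to each $x\in\X$. A word $x_1\dots x_n$ produces
$\psi_{x_1}\otimes\dots\otimes\psi_{x_n}$. We put
\[
c=c(W)=\min_{x,x'\in\X}|\ip{\psi_x}{\psi_{x'}}|,
\]
and we call $W$ \emph{non-trivial} if $c<1$.
\end{Definition}

An \emph{instrument} is a finite family of linear maps $(K_y)$ on a common Hilbert
space with $\sum_yK_y^\dagger K_y=I$. A \emph{measurement} is a finite family of
positive semidefinite operators with sum $I$.

\begin{Definition}
An \emph{$(n,M)$ feedback code} sends a message $m\in\{1,\dots,M\}$ as follows. After
$t<n$ channel uses, both parties know a history $h=(y_1,\dots,y_t)$. The sender inputs
a letter $x(m,h)$. The receiver adds the output to his quantum memory, applies an
instrument $(K_{h,y})_y$, and returns the outcome $y$. His unnormalized memory states
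are therefore
\begin{equation}\label{eq:step}
\phi_m^{\emptyset}=1\in\CC,\qquad
\phi_m^{hy}=K_{h,y}\bigl(\phi_m^h\otimes\psi_{x(m,h)}\bigr).
\end{equation}
After $n$ uses he decodes with a measurement $(T_m^h)_m$. The error probability of $m$
is $\sum_h\ip{\phi_m^h}{(I-T_m^h)\phi_m^h}$, summed over the histories of length $n$.
We denote by $\Pav(n,M)$ and $\Pmax(n,M)$ the infima, over all such codes, of the
average and the maximal error probability.
\end{Definition}

\begin{Remark}
Receiver operations with several Kraus operators per outcome are included, because the
receiver can also report the index of the Kraus operator and the sender can ignore it.
Private or common randomness does not lower the least average error probability, so our
converse also covers randomized codes. There is no shared entanglement and no noiseless
forward link.
\end{Remark}

\begin{Definition}
For $R>0$, the \emph{reliability function with feedback} is
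\[
\Efb(W,R)=\limsup_{n\to\infty}-\frac1n\log\Pmax\bigl(n,\lceil e^{nR}\rceil\bigr).
\]
\end{Definition}

\subsection{The Gallager Function and the Main Theorem}

For a probability distribution $P$ on $\X$ let $W_P=\sum_xP(x)\psi_x\psi_x^\dagger$.
For $\rho\ge0$ and $R\ge0$ we define
\begin{align*}
E_0(\rho)&=-\log\min_P\tr W_P^{1+\rho}, &
E_{sp}(R)&=\sup_{\rho\ge0}\bigl(E_0(\rho)-\rho R\bigr),\\
R_\infty&=-\log\min_P\|W_P\|, &
E_2&=-\log c^2\in[0,\infty].
\end{align*}
The function $E_{sp}$ is the sphere packing bound of \cite{D13}. Restricting the
supremum to $\rho\le1$ gives the random coding bound of \cite{BH98}.

\begin{Lemma}\label{L:E0}
Let $W$ be non-trivial. Then $R_\infty>0$, the function $E_0$ is continuous and
strictly increasing with $E_0(0)=0$, and
\[
\rho R_\infty\le E_0(\rho)\le(1+\rho)R_\infty,\qquad E_0(1)<E_2 .
\]
\end{Lemma}

\begin{proof}
A proper mixture of two different pure states has norm below $1$, so $R_\infty>0$. The
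bounds on $E_0$ follow from $\|W_P\|^{1+\rho}\le\tr W_P^{1+\rho}\le\|W_P\|^\rho$.
Continuity follows from compactness of the set of distributions. For $\rho>0$ an
optimal $W_P$ has all eigenvalues below $1$, which gives strict monotonicity. Finally,
\[
\tr W_P^2=\sum_{x,x'}P(x)P(x')|\ip{\psi_x}{\psi_{x'}}|^2\ge c^2+\frac{1-c^2}{|\X|}.
\qedhere
\]
\end{proof}

Thus $E_{sp}(R)$ is infinite for $R<R_\infty$ and finite for $R\ge R_\infty$. If
$0<c<1$, there is a unique $\rho^*\in(1,\infty)$ with $E_0(\rho^*)=E_2$.

\begin{Theorem}\label{T:main}
Let $W$ be a non-trivial pure-state channel, let $R\ge0$, and let $M_n\ge2$ be integers
with $\frac1n\log M_n\to R$.
\begin{enumerate}
\item If $c>0$, then
\[
\lim_{n\to\infty}-\frac1n\log\Pav(n,M_n)=\lim_{n\to\infty}-\frac1n\log\Pmax(n,M_n)
=\max_{0\le\rho\le\rho^*}\bigl(E_0(\rho)-\rho R\bigr).
\]
\item If $c=0$ and $R\ne R_\infty$, both limits exist and equal $E_{sp}(R)$.
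\end{enumerate}
\end{Theorem}

The lower bound on the exponent is Corollary~\ref{C:direct}, and the upper bound is
Theorem~\ref{T:converse}.

\subsection{Basic Facts about Gram Matrices}

An \emph{ensemble} is a family of vectors $\phi_1,\dots,\phi_M$, which we regard as the
columns of a matrix $\Phi$. Its Gram matrix is $G=\Phi^\dagger\Phi$. Two ensembles with
the same Gram matrix differ by an isometry between their spans. The \emph{error mass}
of a measurement $(T_m)$ is $\sum_m\ip{\phi_m}{(I-T_m)\phi_m}$. The average error
probability of a code is the sum of the error masses over all final histories, divided
by $M$.

If message $m$ sends the letter $x(m)$, then $G$ becomes $G\circ\Gamma$, where
$\Gamma(m,m')=\ip{\psi_{x(m)}}{\psi_{x(m')}}$. An instrument replaces $G$ by the Gram
matrices $G_y$ of the ensembles $K_y\Phi$, and $\sum_yG_y=G$. The next lemma is
standard; compare \cite{CJW04}, and \cite{DSW16} for a use of such transformations with
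feedback.

\begin{Lemma}\label{L:gram}
Let $\Phi$ have Gram matrix $G$, and let $D=\diag G$.
\begin{enumerate}
\item If $G=\sum_yG_y$ with all $G_y\ge0$, there is an instrument such that $K_y\Phi$
has Gram matrix $G_y$ for every $y$.
\item For every unitary $U$ there is a measurement with error mass at most
$\|U\sqrt G-\sqrt D\|_F^2$. The minimum of this bound over $U$ is
$\tr G+\tr D-2\|\sqrt G\sqrt D\|_1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Stack the matrices $\sqrt{G_y}$ on top of each other. The result has Gram matrix $G$.
After adding zero rows to one block, it is therefore the image of $\Phi$ under an
isometry defined on the whole space. The blocks of this isometry form the instrument.

For the second part we may take $\Phi=U\sqrt G$ and measure in the standard basis. The
error mass is the sum of the squared moduli of the off-diagonal entries of $U\sqrt G$,
which is at most the stated bound. The minimum follows from the polar decomposition.
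\end{proof}

Besides the Golden--Thompson inequality and Naimark's theorem, we use the following two
results.

\begin{Theorem}[Marcus, Spielman, Srivastava {\cite[Section 6]{MSS15}}]\label{T:paving}
There is a universal constant $C_0$ with the following property. Let $0<\delta<1$, and
let $\Delta$ be a Hermitian matrix with zero diagonal. Then the index set can be
partitioned into at most $C_0\delta^{-4}$ classes such that the principal submatrix of
each class has norm at most $\delta\|\Delta\|$.
\end{Theorem}

\begin{Theorem}[Fuchs, Caves \cite{FC95}; see also {\cite[Section 3.2]{Wa18}}]\label{T:FC}
For positive semidefinite $G$ and $D$ there is a measurement $(N_i)$ with
$\sum_i\sqrt{\tr(N_iG)\tr(N_iD)}=\|\sqrt G\sqrt D\|_1$.
\end{Theorem}

\section{Results for Nearly Orthogonal Ensembles and the Lower Bound}\label{sec:direct}

In this section $W$ is non-trivial. We first reduce a nearly orthogonal ensemble of any
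size to a problem with two codewords. We use the convention $0^0=1$.

\begin{Lemma}\label{L:finish}
Suppose that the receiver's ensemble has Gram matrix $D+\Delta$, where $D$ is diagonal,
$D\ge\eta I$ with $\eta>0$, $\Delta$ has zero diagonal, and $\|\Delta\|\le\eta/2$. With
one feedback message of $\lceil\log_2M\rceil$ bits and $\ell\ge0$ further channel uses,
the total error mass can be made at most
\[
2\eta^{-1}c^{2\ell}\|\Delta\|_F^2 .
\]
\end{Lemma}

\begin{proof}
Let $k=\lceil\log_2M\rceil$, and identify the messages with distinct vectors of
$\mathbb F_2^k$. For $a\in\mathbb F_2^k$ let $U_a$ be the diagonal matrix with entries
$(-1)^{a\cdot m}$, and put $\Delta_a=\Delta-U_a\Delta U_a$. Then
\[
\Delta_a(m,m')=\begin{cases}2\Delta(m,m')&\text{if }a\cdot m\ne a\cdot m',\\
0&\text{otherwise.}\end{cases}
\]
For $m\ne m'$ the first case occurs for exactly half of all $a$. Hence
\[
2^{-k}\sum_a\Delta_a=\Delta,\qquad 2^{-k}\sum_a\|\Delta_a\|_F^2=2\|\Delta\|_F^2 .
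\]
Moreover $D+\Delta_a\ge0$, because $\|\Delta_a\|\le\eta$. By Lemma~\ref{L:gram} there is
an instrument whose outcome $a$ leaves the Gram matrix $2^{-k}(D+\Delta_a)$. The
receiver applies it and returns $a$.

Choose letters $x_0,x_1$ with $|\ip{\psi_{x_0}}{\psi_{x_1}}|=c$. The sender repeats
$x_{a\cdot m}$ for $\ell$ uses. The Gram matrix becomes $2^{-k}(D+\Delta_a')$ with
$\|\Delta_a'\|_F=c^\ell\|\Delta_a\|_F$. Put $A=\sqrt{D+\Delta_a'}$ and $X=A-\sqrt D$,
so that $\Delta_a'=AX+X\sqrt D$. The map $Y\mapsto AY+Y\sqrt D$ is self-adjoint for the
Frobenius inner product, and its eigenvalues are at least $\sqrt\eta$. Therefore
$\|X\|_F^2\le\eta^{-1}\|\Delta_a'\|_F^2$. By Lemma~\ref{L:gram}, outcome $a$
contributes an error mass of at most $2^{-k}\eta^{-1}c^{2\ell}\|\Delta_a\|_F^2$. Summing
over $a$ proves the lemma.
\end{proof}

As in the variable-length scheme of Yamamoto and Itoh \cite{YI79}, our code has a
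message phase followed by a binary repetition phase. Here the total length is fixed,
and the switch takes place at one of $K$ checkpoints. The part of the ensemble that
becomes decodable at a late checkpoint has very small weight, and it need not satisfy
the hypothesis of Lemma~\ref{L:finish} on its own. The receiver therefore sets aside an
exactly orthogonal component at the first checkpoint and releases a portion of it at
each later one.

\begin{Theorem}\label{T:direct}
Let $\rho>0$ satisfy $E_0(\rho)\le E_2$, let $K\ge2$, and let $\frac1n\log M_n\to R$.
Then
\[
\liminf_{n\to\infty}-\frac1n\log\Pav(n,M_n)\ge
\Bigl(1-\frac1{K-1}\Bigr)E_0(\rho)-\rho R .
\]
The codes use feedback at most $K$ times, with at most $K+\lceil\log_2M_n\rceil$ bits
in total.
\end{Theorem}

\begin{proof}
Write $E_0=E_0(\rho)$ and $M=M_n$, and let $P$ attain $E_0$. We may assume
$\rho R<E_0$. Fix $R'>R$ with $\rho R'<E_0$, and put $\eta=1/(2K)$. For large $n$
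choose integers $t_1<\dots<t_K=n$ with
\[
t_1=\Bigl\lceil\frac{\rho nR'+\log(8K)}{E_0}\Bigr\rceil,\qquad
t_j-t_{j-1}\le\frac n{K-1}+1\quad(j\ge2).
\]
Let $\epsilon_j=e^{\rho nR'-t_jE_0}$. Then $e^{-E_0}\le8K\epsilon_1\le1$.

\emph{Step 1: a random codebook.}
Draw $N=\lfloor e^{nR'}\rfloor$ words of length $n$ with independent letters of
distribution $P$. Let $\Psi_{j,m}$ be the output vector of the first $t_j$ letters of
word $m$. Let $Q_j$ be the spectral projector of $W_P^{\otimes t_j}$ for the
eigenvalues that are at most $e^{-nR'}$, extended by the identity to later outputs. All
$Q_j$ are diagonal in one product eigenbasis, so they commute. Define
\[
u_{j,m}=\prod_{i\le j}(I-Q_i)\,\Psi_{j,m},\qquad
v_{j,m}=Q_j\prod_{i<j}(I-Q_i)\,\Psi_{j,m}.
\]
Let $H_j$ and $L_j$ be the Gram matrices of $(u_{j,m})_m$ and $(v_{j,m})_m$, and let
$H_0$ be the all-ones matrix. Let $\Gamma_j$ be the Gram matrix of the outputs at times
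$t_{j-1}+1,\dots,t_j$, where $t_0=0$. Since $Q_j$ is a projector,
\begin{equation}\label{eq:HL}
H_{j-1}\circ\Gamma_j=L_j+H_j .
\end{equation}
From $\EE\,\Psi_{j,m}\Psi_{j,m}^\dagger=W_P^{\otimes t_j}$ we obtain
\begin{equation}\label{eq:mean}
\EE\|u_{j,m}\|^2\le\tr(I-Q_j)W_P^{\otimes t_j}
\le e^{\rho nR'}\bigl(\tr W_P^{1+\rho}\bigr)^{t_j}=\epsilon_j,\qquad
\EE\,v_{j,m}v_{j,m}^\dagger\le e^{-nR'}I .
\end{equation}

\emph{Step 2: selection of a subcode.}
Call $m$ good if $\|u_{j,m}\|^2\le4K\epsilon_j$ for all $j$. Each $m$ is good with
probability at least $3/4$. So with probability at least $1/2$, at least half of the
words are good.

We bound $\|L_j\|$ by the method of Ahlswede and Winter \cite{AW02}. The operators
$X_m=v_{j,m}v_{j,m}^\dagger$ are independent and lie between $0$ and $I$, so
$e^{X_m}\le I+(e-1)X_m$. Repeated use of the Golden--Thompson inequality, together with
\eqref{eq:mean}, gives
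\[
\EE\tr\exp\Bigl(\sum_mX_m\Bigr)\le d^n\bigl(1+(e-1)e^{-nR'}\bigr)^N\le d^ne^2 .
\]
Since $\|L_j\|=\|\sum_mX_m\|$, the probability that $\|L_j\|$ exceeds
$\Lambda=n(1+\log d)$ is at most $e^{2-n}$. For large $n$ we can thus fix a codebook
with at least $N/2$ good words and with $\|L_j\|\le\Lambda$ for all $j$.

Keep only the good words. The matrices $\Delta_j=L_j-\diag L_j$ have norm at most
$\Lambda$, because both $L_j$ and its diagonal lie between $0$ and $\Lambda I$. Apply
Theorem~\ref{T:paving} with $\delta=\eta/(2\Lambda)$ to $\Delta_1,\dots,\Delta_K$ in
turn, each time keeping the largest class. Passing to a principal submatrix does not
increase the norm. Since $K$ is fixed, the number of words drops by a factor that is
polynomial in $n$. For large $n$ at least $M$ words remain, and we keep exactly $M$.
The restricted matrices satisfy \eqref{eq:HL} and
\begin{equation}\label{eq:sub}
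H_j(m,m)\le4K\epsilon_j,\qquad\|\Delta_j\|\le\eta/2\qquad\text{for all }j,m .
\end{equation}

\emph{Step 3: the protocol.}
The sender transmits her codeword until she is told to switch. Put
\[
S_1=L_1-(K-1)\eta I,\qquad S_j=L_j+\eta I\quad(j\ge2),\qquad G_j=H_j+(K-j)\eta I .
\]
We have $L_1(m,m)=1-H_1(m,m)\ge1/2=K\eta$. Hence every $S_j$ has diagonal entries at
least $\eta$ and off-diagonal part $\Delta_j$. In particular $S_j\ge0$.

At time $t_1$ the Gram matrix is $L_1+H_1=S_1+G_1$. By Lemma~\ref{L:gram} the receiver
can split it into an outcome ``switch'' with Gram matrix $S_1$ and an outcome
``continue'' with Gram matrix $G_1$. If the outcome at time $t_{j-1}$ was ``continue'',
the Gram matrix at time $t_j$ is
\[
G_{j-1}\circ\Gamma_j=L_j+H_j+(K-j+1)\eta I=S_j+G_j,
\]
and he splits it in the same way. Each outcome is returned to the sender. After
``switch'' at time $t_j$, the parties use Lemma~\ref{L:finish} with $\ell=n-t_j$. After
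``continue'' at time $t_K$, the receiver guesses.

\emph{Step 4: the error probability.}
We have $\|\Delta_j\|_F^2=\tr\Delta_jL_j\le\frac\eta2\tr L_j$. By
Lemma~\ref{L:finish}, the total error mass is at most
\[
\sum_{j=1}^Kc^{2(n-t_j)}\tr L_j+\tr H_K .
\]
By \eqref{eq:HL} and \eqref{eq:sub},
\[
\tr L_1\le M\le8Ke^{E_0}\epsilon_1M,\qquad
\tr L_j\le\tr H_{j-1}\le4Ke^{(t_j-t_{j-1})E_0}\epsilon_jM\quad(j\ge2).
\]
The assumption $E_0\le E_2$ gives $c^{2(n-t_j)}\epsilon_j\le\epsilon_K$. The average
error probability is therefore at most a constant times
\[
e^{nE_0/(K-1)}\epsilon_K=\exp\Bigl(-n\Bigl(E_0-\frac{E_0}{K-1}-\rho R'\Bigr)\Bigr).
\]
Letting $R'$ decrease to $R$ proves the theorem.
\end{proof}

\begin{Corollary}\label{C:direct}
If $\frac1n\log M_n\to R$, then
\[
\liminf_{n\to\infty}-\frac1n\log\Pmax(n,M_n)\ge
\sup\{E_0(\rho)-\rho R:\ \rho\ge0,\ E_0(\rho)\le E_2\}.
\]
\end{Corollary}

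\begin{proof}
Discarding the worse half of the messages shows that $\Pmax(n,M)\le2\Pav(n,2M)$. Apply
Theorem~\ref{T:direct} to $2M_n$ and let $K\to\infty$.
\end{proof}

\section{Behavior of the List Error under Feedback}\label{sec:list}

In this section we show that if a code cannot be list decoded well at one time, then it
cannot be decoded well at some later time. We use a semidefinite relaxation of list
decoding, of the kind that appears in the meta-converse \cite{M12}.

\begin{Definition}
For an ensemble $\Phi$ and a real number $\lambda\ge1$, let
\[
e_\lambda(\Phi)=\min\Bigl\{\sum_m\ip{\phi_m}{(I-T_m)\phi_m}:\ 0\le T_m\le I,\
\sum_mT_m\le\lambda I\Bigr\}.
\]
For a feedback code let $e_\lambda(t)=\sum_he_\lambda(\Phi^h)$, where $h$ runs over the
histories of length $t$ and $\Phi^h=(\phi_m^h)_m$.
\end{Definition}

The quantity $e_\lambda(\Phi)$ is non-increasing in $\lambda$. It depends only on the
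Gram matrix, since the $T_m$ can be compressed to the span of the ensemble. The value
$e_1(\Phi)$ is the least error mass of a measurement. So the average error probability
of an $(n,M)$ code is at least $e_1(n)/M$. We also have $e_1(t)\le M$, and
$e_\lambda(0)=M-\lambda$ for $1\le\lambda\le M$.

We extend every code beyond time $n$ by idle steps, in which all messages send the same
letter and the receiver does nothing. Then $e_\lambda(t)=e_\lambda(n)$ for $t\ge n$.

For a vector $\phi$ with $w=\|\phi\|^2>0$ and an operator $\tau\ge0$, put
\begin{equation}\label{eq:z}
z(\phi,\tau)=\min_g\Bigl\{\|\phi-g\|^2+\frac{\ip g{\tau g}}w\Bigr\}
=\ip\phi{\tau(wI+\tau)^{-1}\phi},
\end{equation}
and let $z(0,\tau)=0$. The minimum is attained at $g=w(wI+\tau)^{-1}\phi$. This is the
rank-one case of the functional in Kosaki's variational formula \cite{K86}. It is
non-decreasing and concave in $\tau$, with $z(\phi,0)=0$ and $z(\phi,\tau)\le w$.

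\begin{Lemma}\label{L:z}
\mbox{}
\begin{enumerate}
\item For every instrument, $\sum_yz(K_y\phi,K_y\tau K_y^\dagger)\ge z(\phi,\tau)$.
\item For every ensemble and every $\tau\ge0$,
$\sum_mz(\phi_m,\tau)\le e_1(\Phi)+\tr\tau$.
\item For every ensemble and every $\lambda\ge1$ there is a $\tau\ge0$ with
$4\sum_mz(\phi_m,\tau)\ge e_\lambda(\Phi)+\lambda\tr\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Zero vectors contribute nothing, so we assume that $\phi$ and the $\phi_m$ are nonzero.

1. Let $w_y=\|K_y\phi\|^2$. Let $g_y$ be the minimizer for outcome $y$, with $g_y=0$ if
$w_y=0$, and put $g=\sum_yK_y^\dagger g_y$. Then
$\phi-g=\sum_yK_y^\dagger(K_y\phi-g_y)$, so $\|\phi-g\|^2\le\sum_y\|K_y\phi-g_y\|^2$.
The triangle and Cauchy--Schwarz inequalities, with $\sum_yw_y=w$, give
\[
\ip g{\tau g}\le\Bigl(\sum_y\|\tau^{1/2}K_y^\dagger g_y\|\Bigr)^2
\le w\sum_{y:\,w_y>0}\frac{\ip{g_y}{K_y\tau K_y^\dagger g_y}}{w_y}.
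\]
Insert this $g$ in \eqref{eq:z}.

2. Take optimal $T_m$ for $e_1(\Phi)$ and use $g=T_m\phi_m$ in \eqref{eq:z}. The first
term is at most $\ip{\phi_m}{(I-T_m)\phi_m}$. The second is at most
$\tr T_m\tau T_m\le\tr\tau T_m$. Now sum over $m$.

3. The constraint $\sum_mT_m\le\lambda I$ holds strictly when all $T_m$ vanish. By
Lagrange duality there is thus a $\tau\ge0$ with
\[
e_\lambda(\Phi)+\lambda\tr\tau
=\sum_m\min_{0\le T\le I}\bigl(\ip{\phi_m}{(I-T)\phi_m}+\tr\tau T\bigr).
\]
Fix $m$, put $w=\|\phi_m\|^2$, and let $g$ be the minimizer in \eqref{eq:z}. If
$\|g\|^2\ge w/4$, let $T$ be the projector onto $g$. Its value is at most
$\|\phi_m-g\|^2+4\ip g{\tau g}/w$. Otherwise let $T=0$, whose value is
$w\le4\|\phi_m-g\|^2$. In both cases the $m$-th minimum is at most $4z(\phi_m,\tau)$.
\end{proof}

The next proof compares the code with a run of the receiver on outputs that do not
depend on the message. Mixing several such outputs independently in successive blocks
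is Augustin's idea \cite{N19}. Choosing the tilt as the derivative of a smooth convex
function appears, for DMCs, in \cite[Lemma 3.2]{Z26}. The random walk below is the one
given by the Nussbaum--Szko{\l}a distributions \cite{NS09}, which were applied to
adaptive tests in \cite{SHW22}. We restrict the tilt to a bounded range and introduce a
moving barrier. This brings the error probabilities at intermediate times into the
estimate.

\begin{Theorem}\label{T:transport}
Let $\rho_0>0$, $r>0$ and $E>\max_{0\le\rho\le\rho_0}(E_0(\rho)-\rho r)$. There are an
integer $b\ge1$ and a constant $C\ge1$, depending only on $W,\rho_0,r,E$, with the
following property. For every feedback code, every $t\ge0$, every multiple $k\ge0$ of
$b$ and every $\lambda\ge\max\{1,Cke^{kr}\}$,
\begin{equation}\label{eq:transport}
e_\lambda(t)\le C\sum_{i=0}^ke^{\,iE-(k-i)\rho_0r}\,e_1(t+i).
\end{equation}
\end{Theorem}

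\begin{proof}
The case $k=0$ is trivial, so let $k\ge b$. Put $u_0=\rho_0/(1+\rho_0)$ and $v=r-E$.

\emph{Step 1: comparison outputs.}
Let $q(\sigma,u)=\min_x\ip{\psi_x}{\sigma^u\psi_x}$. We claim that there are a finite
set $\cS$ of positive definite $d\times d$ matrices of trace $e^v$, and numbers
$\epsilon>0$ and $0<\eta\le1$, such that
\begin{equation}\label{eq:cover}
\max_{\sigma\in\cS}q(\sigma,u)\ge e^{\epsilon-E}\qquad\text{for all }u\in[-\eta,u_0].
\end{equation}
Let $u=\rho/(1+\rho)$ with $0<\rho\le\rho_0$, and let $P$ minimize $\tr W_P^{1+\rho}$.
The derivative in the direction of each letter is nonnegative. This means that
$\ip{\psi_x}{W_P^\rho\psi_x}\ge\tr W_P^{1+\rho}$ for all $x$. For
$\sigma=e^vW_P^{1+\rho}/\tr W_P^{1+\rho}$ it follows that
\[
\log q(\sigma,u)+E\ge uv-(1-u)E_0(\rho)+E=(1-u)\bigl(E+\rho r-E_0(\rho)\bigr)>0 .
\]
The inequality $q(\sigma,u)>e^{-E}$ survives a small perturbation that makes $\sigma$
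positive definite and preserves its trace. For $u=0$ it holds for every positive
definite $\sigma$, because $E>0$. For positive definite $\sigma$ the function
$q(\sigma,\cdot)$ is continuous on $\RR$. Compactness of $[0,u_0]$ now gives
\eqref{eq:cover}. Fix $L\ge1$ such that all eigenvalues of all $\sigma\in\cS$ lie in
$[e^{-L},e^L]$.

\emph{Step 2: one channel use.}
A \emph{reference} at time $s$ is a family $\tau=(\tau^h)$ of positive semidefinite
operators on the receiver's memory, indexed by the histories of length $s$. Write
$\tr\tau=\sum_h\tr\tau^h$, and define its \emph{profile} by
\[
Z(\theta)=\sum_h\sum_mz\bigl(\phi_m^h,e^\theta\tau^h\bigr),\qquad\theta\in\RR .
\]
The profile is non-decreasing and bounded by $M$. By Lemma~\ref{L:z},
\begin{equation}\label{eq:Zup}
Z(\theta)\le e_1(s)+e^\theta\tr\tau .
\end{equation}

Let $\sigma\in\cS$ have orthonormal eigenvectors $f_j$ with eigenvalues $e^{-\xi_j}$,
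and put $p_x(j)=|\ip{f_j}{\psi_x}|^2$. The second expression in \eqref{eq:z} gives
\[
z(\phi\otimes\psi_x,\tau^h\otimes\sigma)=\sum_jp_x(j)\,z(\phi,e^{-\xi_j}\tau^h).
\]
We \emph{advance} $\tau$ with $\sigma$ by setting
$\tau^{hy}=K_{h,y}(\tau^h\otimes\sigma)K_{h,y}^\dagger$. This multiplies $\tr\tau$ by
$e^v$. Write $Z=\sum_xZ^{(x)}$, where $Z^{(x)}$ collects the terms with $x(m,h)=x$. By
\eqref{eq:step} and the first part of Lemma~\ref{L:z}, the new profile $Z^+$ satisfies
\[
Z^+(\theta)\ge\sum_x\sum_jp_x(j)\,Z^{(x)}(\theta-\xi_j).
\]
For every measurable $F\ge0$ we therefore have
\begin{equation}\label{eq:walk}
\int FZ^+\ge\int(\mathcal P_\sigma F)\,Z,\qquad
(\mathcal P_\sigma F)(\theta)=\min_x\sum_jp_x(j)F(\theta+\xi_j).
\end{equation}
The map $\mathcal P_\sigma$ is monotone and positively homogeneous. The value
$(\mathcal P_\sigma F)(\theta)$ depends only on $F$ on $[\theta-L,\theta+L]$. Moreover,
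$\mathcal P_\sigma$ multiplies the function $\theta\mapsto e^{-u\theta}$ by
$q(\sigma,u)$.

\emph{Step 3: one block.}
Choose $b$ with $e^{b\epsilon}\ge2|\cS|$, put $A=(bL)^2$, and define
\[
\Xi(\theta)=A\log\bigl(e^{-\eta\theta/A}+e^{u_0\theta/A}\bigr),\qquad
\omega(\theta)=e^{-\Xi(\theta)} .
\]
Then $-\eta\le\Xi'\le u_0$ and $0\le\Xi''\le1/A$, and
\begin{equation}\label{eq:omega}
\omega(\theta)\le\min\{e^{\eta\theta},e^{-u_0\theta}\}.
\end{equation}
Given a reference $\tau$ with profile $Z$, advance it $b$ times with the same $\sigma$,
and let $\tilde\tau$ be the average of the results over $\sigma\in\cS$. Then
$\tr\tilde\tau=e^{bv}\tr\tau$. We claim that the profile $\tilde Z$ of $\tilde\tau$
satisfies
\begin{equation}\label{eq:block}
e^{bE}\int_{-\infty}^{a+bL}\omega\tilde Z\ \ge\ \int_{-\infty}^a\omega Z
\qquad\text{for all }a\in\RR .
\end{equation}
Let $F$ equal $\omega$ on $(-\infty,a+bL]$ and zero elsewhere. Fix $\theta\le a$ and
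put $u=\Xi'(\theta)$. For $|\theta'-\theta|\le bL$, Taylor's formula gives
$F(\theta')\ge\frac12\omega(\theta)e^{-u(\theta'-\theta)}$. By the properties of
$\mathcal P_\sigma$,
\[
(\mathcal P_\sigma^{\,b}F)(\theta)\ge\tfrac12\,q(\sigma,u)^b\,\omega(\theta).
\]
By \eqref{eq:cover} and the choice of $b$, the average of the left side over
$\sigma\in\cS$ is at least $e^{-bE}\omega(\theta)$. By concavity of $z$, the function
$\tilde Z$ is at least the average of the $|\cS|$ individual profiles. Applying
\eqref{eq:walk} $b$ times to each of them proves \eqref{eq:block}.

\emph{Step 4: the barrier.}
Apply the third part of Lemma~\ref{L:z} to every history of length $t$. This gives a
reference $\tau_0$ whose profile satisfies $4Z_0(0)\ge e_\lambda(t)+\lambda\tr\tau_0$.
Step~3 yields references $\tau_i$ at the times $t+i$, for $i=b,2b,\dots,k$, with
profiles $Z_i$ and with $\tr\tau_i=e^{iv}\tr\tau_0$. For $i=0,b,\dots,k$ put
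\[
\beta=(1+\rho_0)r,\qquad\theta_i=(k-i)\beta,\qquad
J_i=e^{iE}\int_{-\infty}^{\theta_i}\omega Z_i,
\]
and
\[
Y_i=e^{\,iE-(k-i)\rho_0r}e_1(t+i)+e^{kr}\tr\tau_0 .
\]
Let $s=b(\beta+L)$, so that $\theta_{i-b}+bL=\theta_i+s$. By \eqref{eq:block},
\eqref{eq:omega} and \eqref{eq:Zup},
\[
J_{i-b}-J_i\le e^{iE}\int_{\theta_i}^{\theta_i+s}
e^{-u_0\theta}\bigl(e_1(t+i)+e^{\theta+iv}\tr\tau_0\bigr)\,d\theta\le se^sY_i .
\]
The last inequality uses $u_0\beta=\rho_0r$, $(1-u_0)\beta=r$ and $v+E=r$. Since
$\theta_k=0$, the bounds \eqref{eq:omega} and \eqref{eq:Zup} also give
$J_k\le Y_k/\eta$.

On the other hand, concavity gives $Z_0(\theta)\ge e^\theta Z_0(0)$ for $\theta\le0$.
Hence $J_0\ge\kappa Z_0(0)$, where
$\kappa=\int_{-\infty}^0e^\theta\omega(\theta)\,d\theta>0$. Adding the inequalities, we
find a constant $C\ge1$, depending only on $W,\rho_0,r,E$, with
\[
e_\lambda(t)+\lambda\tr\tau_0\le
C\sum_{i=0}^ke^{\,iE-(k-i)\rho_0r}e_1(t+i)+Cke^{kr}\tr\tau_0 .
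\]
For $\lambda\ge Cke^{kr}$ this implies \eqref{eq:transport}.
\end{proof}

\section{Behavior of the Error Probability and the Upper Bound}\label{sec:converse}

To apply Theorem~\ref{T:transport}, we have to compare $e_1(i)$ with $e_1(n)$. In the
classical straight-line bound \cite{SGB67}, the end of the block is treated as a
problem with a few messages, conditioned on the earlier outputs. Here the receiver need
not have measured the earlier outputs, and an error can come from exponentially many
tiny overlaps. We follow all of them at once with the following quantity.

\begin{Definition}
For a Gram matrix $G$ with $D=\diag G$, and for $\Lambda\ge1$, let
\[
V_\Lambda(G)=\max\bigl\{\tr BG-\tr DB^2:\ B=B^\dagger,\ \diag B=0,\
\|B\|\le\Lambda\bigr\}.
\]
For a feedback code, $V_\Lambda(t)$ is the sum of these values over the histories of
length $t$.
\end{Definition}

Note that $V_\Lambda$ is non-decreasing in $\Lambda$, and that for Hermitian $B$
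\begin{equation}\label{eq:DB}
\tr DB^2=\sum_{m,m'}D(m,m)\,|B(m,m')|^2 .
\end{equation}

\begin{Lemma}\label{L:V}
Let $c>0$ and $\gamma=|\X|^2$. For every feedback code and every $t\ge0$:
\begin{enumerate}
\item $V_1(t)\ge\frac14e_1(t)$.
\item $V_{\gamma\Lambda}(t+1)\ge c^2V_\Lambda(t)$ for all $\Lambda\ge1$.
\item $V_{2^J}(t)\le8(J+1)^2\sum_{j=0}^J2^je_{2^j}(t)$ for all integers $J\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to treat one history, with ensemble $\Phi$ and Gram matrix $G$.

1. Take $(N_i)$ from Theorem~\ref{T:FC}. Put $p_i=\tr N_iG$ and $q_i=\tr N_iD$. Let
$\beta_i=(p_i-q_i)/(p_i+q_i)$, with $\beta_i=0$ if $p_i=q_i=0$. By Lemma~\ref{L:gram},
\[
\delta:=\sum_i\beta_i(p_i-q_i)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2
=\tr G+\tr D-2\|\sqrt G\sqrt D\|_1\ge e_1(\Phi).
\]
The matrix $B_0=\sum_i\beta_iN_i$ has norm at most $1$. It satisfies
$B_0^2\le\sum_i\beta_i^2N_i$, because the difference equals
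$\sum_i(\beta_iI-B_0)N_i(\beta_iI-B_0)$. Thus $\tr B_0(G-D)=\delta$ and
$\tr DB_0^2\le\sum_iq_i\beta_i^2\le\delta$. Put $B=\frac12(B_0-\diag B_0)$. Then
$\|B\|\le1$ and $\tr BG=\delta/2$, and $\tr DB^2\le\delta/4$ by \eqref{eq:DB}. Hence
$V_1(G)\ge\delta/4$.

2. Let $B$ attain $V_\Lambda(G)$. The channel use turns $G$ into $G\circ\Gamma$, which
has the same diagonal. Define
\[
B'(m,m')=\frac{c^2\,B(m,m')}{\Gamma(m',m)} .
\]
This matrix is Hermitian with zero diagonal, and $\tr B'(G\circ\Gamma)=c^2\tr BG$.
Since $|B'(m,m')|\le c\,|B(m,m')|$, we have $\tr DB'^2\le c^2\tr DB^2$. Group the
messages by the letter they send. Then $B'$ consists of at most $\gamma$ blocks, each
of which is a block of $B$ times a scalar of modulus at most $1$. So
$\|B'\|\le\gamma\Lambda$.

The instrument now splits $G\circ\Gamma$ into a sum of Gram matrices $G_y$. For fixed
$B'$ the objective is linear in the Gram matrix. Using $B'$ for every $y$ gives
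$\sum_yV_{\gamma\Lambda}(G_y)\ge c^2V_\Lambda(G)$.

3. For $0\le j\le J$ let $(T_m^{(j)})_m$ attain $\epsilon_j=e_{2^j}(\Phi)$. By Naimark's
theorem we may first embed the ensemble in a larger space, in which the $T_m^{(0)}$ can
be chosen as mutually orthogonal projectors. Let $\Phi_j$ have the columns
$T_m^{(j)}\phi_m$. Then
\begin{equation}\label{eq:approx}
\|\Phi-\Phi_j\|_F^2\le\epsilon_j,\qquad\Phi_j^\dagger\Phi_j\le2^jD .
\end{equation}
The first inequality follows from $(I-T)^2\le I-T$. For the second, let $g$ be a unit
vector and $\alpha\in\CC^M$. Then
\[
|\ip g{\Phi_j\alpha}|\le\sum_m|\alpha_m|\,\|\phi_m\|\,\|T_m^{(j)}g\|
\le\ip\alpha{D\alpha}^{1/2}\,2^{j/2}.
\]

Let $B$ be admissible for $V_{2^J}(G)$. Put $\mu=(\tr DB^2)^{1/2}$ and
$a=\max_j2^j\epsilon_j$. By \eqref{eq:approx}, $\|\Phi_jB\|_F\le2^{j/2}\mu$. The matrix
$\Phi_0^\dagger\Phi_0$ is diagonal, so $\tr B\Phi_0^\dagger\Phi_0=0$. For $j<J$,
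\begin{align*}
\tr B\bigl(\Phi_{j+1}^\dagger\Phi_{j+1}-\Phi_j^\dagger\Phi_j\bigr)
&=\operatorname{Re}\tr(\Phi_{j+1}-\Phi_j)^\dagger(\Phi_{j+1}+\Phi_j)B\\
&\le2\sqrt{\epsilon_j}\,(\sqrt2+1)\,2^{j/2}\mu\le5\mu\sqrt a .
\end{align*}
With $X=\Phi-\Phi_J$, we also have
\[
\tr B\bigl(G-\Phi_J^\dagger\Phi_J\bigr)
=\tr BX^\dagger X+2\operatorname{Re}\tr X^\dagger\Phi_JB\le a+2\mu\sqrt a .
\]
Adding these estimates gives
\[
\tr BG-\mu^2\le a+5(J+1)\mu\sqrt a-\mu^2\le8(J+1)^2a .
\]
Finally, $a\le\sum_j2^j\epsilon_j$.
\end{proof}

The second part of the lemma has the right factor $c^2$, but the norm bound grows at
every step. The third part attributes this growth to list errors, and
Theorem~\ref{T:transport} converts them back into ordinary errors at a slightly later
time. This gives a bound that does not depend on the number of messages.

\begin{Theorem}\label{T:ratio}
Let $0<c<1$. There is a constant $C_W$, depending only on $W$, such that every $(n,M)$
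feedback code satisfies
\[
e_1(n)\ge e^{-(n-t)E_2-C_W\sqrt n\log(n+1)}\,e_1(t)\qquad\text{for }0\le t\le n .
\]
\end{Theorem}

\begin{proof}
Put $a(t)=e^{tE_2}e_1(t)$. All constants below depend only on $W$. By
Lemma~\ref{L:E0}, the number $r=(E_2-E_0(1))/2$ is positive, and $E=E_2-r$ exceeds
$E_0(1)$. We can thus apply Theorem~\ref{T:transport} with $\rho_0=1$ and these values
of $r$ and $E$.

Given $\lambda\ge1$, let $\ell\ge0$ be the largest multiple of $b$ with
$C\ell e^{\ell r}\le\lambda$. Then $\ell\le(\log\lambda)/r$ and
$\lambda<C(\ell+b)e^{(\ell+b)r}$. Since $E+r=E_2$, inequality \eqref{eq:transport}
reads
\[
e_\lambda(t)\le Ce^{-\ell r}\sum_{i=0}^\ell e^{iE_2}e_1(t+i).
\]
For all $t\ge0$ and $\lambda\ge1$ it follows that
\begin{equation}\label{eq:convert}
e^{tE_2}\,\lambda\,e_\lambda(t)\le
C_1(1+\log\lambda)^2\max_{0\le i\le(\log\lambda)/r}a(t+i).
\end{equation}

Let $k\ge1$ and $J=\lceil k\log_2\gamma\rceil$. The three parts of Lemma~\ref{L:V} give
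\[
a(t)\le4e^{(t+k)E_2}V_{2^J}(t+k)\le32(J+1)^2\sum_{j=0}^Je^{(t+k)E_2}\,2^je_{2^j}(t+k).
\]
We apply \eqref{eq:convert} at time $t+k$ to each term and obtain a constant $C_2\ge1$
with
\begin{equation}\label{eq:hop}
a(t)\le C_2k^5\max_{k\le i\le C_2k}a(t+i).
\end{equation}

Take $k=\lceil\sqrt n\rceil$ and iterate \eqref{eq:hop} until a time $t'\ge n$ is
reached. This takes at most $\sqrt n+1$ iterations, and $t'\le n+C_2k$. The steps after
time $n$ are idle, so $e_1(t')=e_1(n)$. Therefore
\[
e^{tE_2}e_1(t)\le(C_2k^5)^{\sqrt n+1}\,e^{(n+C_2k)E_2}\,e_1(n),
\]
which is the assertion.
\end{proof}

\begin{Theorem}\label{T:converse}
Under the assumptions of Theorem~\ref{T:main},
\[
\limsup_{n\to\infty}-\frac1n\log\Pav(n,M_n)\le
\begin{cases}
\displaystyle\max_{0\le\rho\le\rho^*}\bigl(E_0(\rho)-\rho R\bigr)&\text{if }c>0,\\[2mm]
E_{sp}(R)&\text{if }c=0\text{ and }R\ne R_\infty .
\end{cases}
\]
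\end{Theorem}

\begin{proof}
Consider any $(n,M)$ feedback code with $M=M_n$. All estimates below are uniform in the
code.

Let $c>0$. If $R=0$, Theorem~\ref{T:ratio} with $t=0$ and $e_1(0)=M-1\ge M/2$ gives the
bound $E_2$, as required. If $R>0$, choose $0<r<R$ and
$E>\max_{0\le\rho\le\rho^*}(E_0(\rho)-\rho r)$. Apply Theorem~\ref{T:transport} with
$\rho_0=\rho^*$ and $t=0$, and let $k$ be the least multiple of $b$ with $k\ge n$. For
large $n$ we may take $\lambda=M/2$, and then $e_\lambda(0)=M/2$. By
Theorem~\ref{T:ratio},
\[
e_1(i)\le e^{(k-i)E_2+o(n)}e_1(n)\qquad\text{for }0\le i\le k .
\]
Since $E_2-\rho^*r=E_0(\rho^*)-\rho^*r<E$, we obtain
\[
\frac M2\le C\sum_{i=0}^ke^{\,iE+(k-i)(E_2-\rho^*r)+o(n)}e_1(n)\le e^{nE+o(n)}e_1(n).
\]
So the exponent is at most $E$. Let $E$ decrease to the maximum, and then let $r$
increase to $R$. This proves the first case.

Let $c=0$. For $R<R_\infty$ there is nothing to prove, so let $R>R_\infty$. Choose
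$\delta>0$ and $r$ with $R_\infty<r<R/(1+\delta)$, then $E>E_{sp}(r)$, and then
$\rho_0$ with $\delta\rho_0r>E$. Apply Theorem~\ref{T:transport} with $t=0$ and
$\lambda=M/2$, where $k$ is the least multiple of $b$ with $k\ge(1+\delta)n$. Each term
of the sum with $i<n$ is at most $e^{nE-\delta n\rho_0r}M$, so these terms add up to
$o(M)$. In the other terms $e_1(i)=e_1(n)$. Hence
\[
M/2\le o(M)+C(k+1)e^{kE}e_1(n),
\]
and the exponent is at most $(1+\delta)E$. The function $E_{sp}$ is convex and finite on
$(R_\infty,\infty)$, and therefore continuous there. Let $E\to E_{sp}(r)$, $\delta\to0$
and $r\to R$.
\end{proof}

Since $\Pav\le\Pmax$, Corollary~\ref{C:direct} and Theorem~\ref{T:converse} together
prove Theorem~\ref{T:main}. We now compare the result with transmission without
feedback.

\begin{Corollary}\label{C:gain}
Let $0<c<1$. With feedback, every sequence $M_n\ge2$ with $\log M_n=o(n)$ has the error
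exponent $E_2$. Feedback strictly increases the reliability function at all
sufficiently small positive rates. If $|\X|=2$, it doubles the limit of the reliability
function as $R\to0$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{T:main}, the exponent with feedback is continuous in $R\ge0$ and equals
$E_2$ at $R=0$. Without feedback, the limit of the reliability function as $R\to0$ is
\[
\max_P\Bigl(-\sum_{x,x'}P(x)P(x')\log|\ip{\psi_x}{\psi_{x'}}|^2\Bigr)
\]
by \cite{BH98}. This is at most $(1-1/|\X|)E_2$, with equality for $|\X|=2$.
\end{proof}

\begin{Remark}
For a binary channel with $0<c<1$, the uniform distribution is optimal by symmetry and
convexity. With $p=(1-c)/2$ we get
\[
E_0(\rho)=-\log\bigl(p^{1+\rho}+(1-p)^{1+\rho}\bigr),\qquad
p^{1+\rho^*}+(1-p)^{1+\rho^*}=c^2 .
\]
This function $E_0$ is concave. So $\Efb$ is the sphere packing curve for
$R\ge E_0'(\rho^*)$, and at lower rates it is the tangent $E_2-\rho^*R$ to that curve.
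For $c=1/2$ one finds $\rho^*\approx3.84$. The sphere packing bound is then attained
down to the rate $0.293$, while the critical rate is $0.398$ and $R_\infty$ is $0.288$
(all rounded, in nats).
\end{Remark}

\section{Computability of the Reliability Function with Feedback}\label{sec:comp}

Fix $\X$ and $d$. A pure-state channel is \emph{computable} if the real and imaginary
parts of all coordinates of the $\psi_x$ are computable numbers. It is given to a
Turing machine by programs for these numbers; see \cite{We00} for the basic notions.
The next definition is the one of \cite{BD21}, applied to these channels.

\begin{Definition}
A function $F(W,R)$ is a \emph{Turing computable performance function} on a class of
computable channels if there are Turing computable channel functions
$\underline f\le\overline f$ and a Turing machine with the following behavior. On input
of $W$ from the class and a computable $R>0$, it halts exactly when
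$\underline f(W)<R<\overline f(W)$, and it then returns a program for $F(W,R)$.
\end{Definition}

Let $C(W)=\max_P(-\tr W_P\log W_P)$ be the capacity.

\begin{Theorem}\label{T:comp}
There is a Turing machine that, for a computable pure-state channel $W$ and a computable
$R>0$, halts exactly when $c(W)>0$ or $R>R_\infty(W)$, and then returns a program for
$\Efb(W,R)$. Moreover, $\Efb$ is a Turing computable performance function
\begin{enumerate}
\item on all computable pure-state channels, with the interval $(R_\infty(W),C(W))$;
\item on those without two orthogonal outputs, with the interval $(0,C(W))$.
\end{enumerate}
\end{Theorem}

\begin{proof}
If $c>0$ or $R>R_\infty$, Theorem~\ref{T:main} can be written as
\begin{equation}\label{eq:comp}
\Efb(W,R)=\sup_{\rho\ge0}\max_P\Bigl(-\log\max\bigl\{\tr W_P^{1+\rho},\,c^2\bigr\}
-\rho R\Bigr).
\end{equation}
This also holds for $c=1$, where both sides vanish. The ordered eigenvalues of a
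Hermitian matrix are computable from its entries, and $\tr W_P^{1+\rho}\ge d^{-\rho}$.
So the expression in brackets is a computable function of $(W,R,\rho,P)$. The maximum
of a computable function over a rational compact polytope is computable, uniformly in
the parameters \cite{We00}. For the same reason $R_\infty(W)$ and $C(W)$ are Turing
computable.

The machine searches for a positive integer $S$ with
\[
e^{-SR}<c^2\qquad\text{or}\qquad S(R-R_\infty)>R_\infty,
\]
running all these tests in parallel. Strict inequalities between computable numbers are
semi-decidable, so the search ends exactly when $c>0$ or $R>R_\infty$. For $\rho>S$ the
bracket in \eqref{eq:comp} is negative. In the first case this is immediate, and in the
second it follows from Lemma~\ref{L:E0}. For $\rho=0$ the bracket is zero. The supremum
is thus a maximum over $\rho\in[0,S]$, which the machine computes.

To obtain the two stated intervals, the machine first semi-decides whether $R$ lies in
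the interval.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the fixed-length reliability function of pure-state channels with a finite
input alphabet and classical feedback. For non-trivial channels without orthogonal
outputs, it is given at all rates by the single-letter formula \eqref{eq:intro}. The
defining limit exists, the average and the maximal error probability have the same
exponent, and $K$ rounds of feedback come within $E_2/(K-1)$ of it. With two orthogonal
outputs it is the sphere packing bound for $R\ne R_\infty$. The resulting function
passes the computability test of \cite{BD21}, because \eqref{eq:comp} can be evaluated
without deciding whether an overlap is exactly zero.

We have not determined the exponent at the single rate $R=R_\infty$ for channels with
two orthogonal outputs. We also do not know whether shared entanglement changes the
formula. Finally, the restriction to pure states cannot simply be dropped. The binary
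symmetric channel has mixed outputs, and by Berlekamp's result \cite{B64} its zero-rate
exponent with feedback is smaller than its exponent for two codewords. It remains open
for which mixed-state channels the analogue of \eqref{eq:intro} holds.

\end{document}
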